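# ON THE DEGREE OF POLYNOMIAL FORMULAS FOR THE DOMINATION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domination number $\gamma$ of a graph of order $n$ is the minimum of several known multilinear polynomials over $[0,1]^n$. We ask how small the degree of such a polynomial can be. We consider polynomials which, like the known ones, are sums of terms determined by balls of bounded radius, are at least $\gamma$ on the cube, and are at most $\rho\gamma$ at some minimum dominating set. For graphs of maximum degree at most $\Delta$, where $\Delta\ge3$, the least degree allowing $\rho=1$ is $\Delta$. For large $\Delta$ and degree $1\le k<\Delta$, the best ratio $\rho$ is $\max\{1,\ln\Delta-k^2/(2\Delta)\}+O(\ln\ln\Delta)$. It falls from order $\ln\Delta$ to $1+o(1)$ at the sharp threshold $k=\sqrt{2\Delta\ln\Delta}$.

**Keywords:** domination, multilinear polynomial, continuous optimization, random graph.

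**2020 Mathematics Subject Classification:** 05C69, 90C27.

## 1. Introduction and Results

Graphs are finite and simple, and $\mathcal G_\Delta$ is the class of graphs with maximum degree at most $\Delta$. For a graph $G$ on $V=\{1,\dots,n\}$ we write $N(i)$ for the set of neighbours of $i$, $N[i]=N(i)\cup\{i\}$ and $d_i=|N(i)|$. A set meeting every $N[i]$ is *dominating*, and $\gamma=\gamma(G)$ is the least size of such a set. Subsets of $V$ are identified with their characteristic vectors.

Harant, Pruchnewski and Voigt [9] showed that $\gamma$ is the minimum over $[0,1]^n$ of
$$h_G(x)=\sum_{i\in V}\Big(x_i+\prod_{j\in N[i]}(1-x_j)\Big).$$
Göring and Harant [8] used second neighbourhoods to obtain polynomials $g_G\le f_G\le h_G$ with the same minimum, provided that no component has domination number 1. On $\mathcal G_\Delta$ the degree of $h_G$ reaches $\Delta+1$, and that of $f_G$ and $g_G$ reaches $\Delta^2+1$.

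In contrast, the independence number is the maximum over the cube of the quadratic polynomial $\sum_i x_i-\sum_{ij\in E(G)}x_ix_j$ (see [1]). The quadratic formulation of domination in [6] uses about $\log_2 d_i$ additional variables for each vertex $i$. We ask which degree is needed without additional variables, and what is lost at a smaller degree.

Some restriction is necessary, since the constant $\gamma$ is a polynomial. We keep the features that $f_G$, $g_G$ and $h_G$ share. The *$r$-ball* of $i$ is the subgraph induced by the vertices at distance at most $r$ from $i$, rooted at $i$. A *local formula* of radius $r\ge1$ and degree at most $k$ assigns to each $G\in\mathcal G_\Delta$ a polynomial $F_G=\sum_{i\in V}F_{G,i}$. Here $F_{G,i}$ is a real multilinear polynomial of degree at most $k$ in the variables of the $r$-ball of $i$. Every rooted isomorphism between two $r$-balls, in the same graph or in different graphs, must carry the one summand to the other. The coefficients are otherwise arbitrary.

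The formula has *ratio* $\rho$ if, for every $G\in\mathcal G_\Delta$,

(A) $F_G(x)\ge\gamma$ for all $x\in[0,1]^n$, and

(B) $F_G(D)\le\rho\gamma$ for at least one minimum dominating set $D$.

Then $\gamma\le\min F_G\le\rho\gamma$. A formula of ratio 1 is *exact*. The proof in [8] consists in checking (A) and (B) with $\rho=1$.

**Theorem 1.** *For $\Delta\ge3$, the least degree of an exact local formula on $\mathcal G_\Delta$, of any radius, is $\Delta$. It is attained with radius 1.*

For $1\le k<\Delta$ let $\rho(\Delta,k)$ be the infimum of the ratios of all local formulas on $\mathcal G_\Delta$ of degree at most $k$, the radius being arbitrary. Put
$$\Lambda_s(j)=\frac{(s+j)!\,(s-j)!}{s!^2},\qquad \Lambda=\Lambda_\Delta(k),\qquad L=\ln\Delta+\frac{k^2}{\Delta}.$$

**Theorem 2.** *There is a constant $\Delta_0$ such that, for $\Delta\ge\Delta_0$ and $1\le k<\Delta$,*
$$1+\ln\Big(1+\frac{\Delta}{8L^7\sqrt\Lambda}\Big)\le\rho(\Delta,k)\le1+\ln\Big(1+\frac{8\Delta}{\sqrt\Lambda}\Big).$$
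*The upper bound holds for all $\Delta\ge3$, and radius 1 suffices for it if $\sqrt\Lambda\ge2(\Delta+1)$.*

**Corollary 3.** *Let $\Delta\to\infty$. Uniformly for $1\le k<\Delta$,*
$$\rho(\Delta,k)=\max\Big\{1,\ \ln\Delta-\frac{k^2}{2\Delta}\Big\}+O(\ln\ln\Delta).$$
*If $c>0$ is fixed and $k=\lfloor\sqrt{c\Delta\ln\Delta}\rfloor$, then*
$$\rho(\Delta,k)=\begin{cases}(1-c/2+o(1))\ln\Delta&\text{if }c<2,\\ 1+\Delta^{1-c/2+o(1)}&\text{if }c>2.\end{cases}$$

Thus local formulas of degree $o(\sqrt{\Delta\ln\Delta})$ are asymptotically no better than linear ones. Just above $\sqrt{2\Delta\ln\Delta}$ they can be almost exact, but the error disappears only at degree $\Delta$. We make no claim about polynomials that are not local or that violate (B).

The closest earlier work concerns a single product. Approximating $\prod_{j=1}^s(1-x_j)$ on $\{0,1\}^s$ within $\varepsilon$, where $2^{-s}\le\varepsilon\le1/3$, takes degree of order $\sqrt{s\ln(1/\varepsilon)}$; see Kahn, Linial and Samorodnitsky [11] and Buhrman, Cleve, de Wolf and Zalka [4]. Substituting such an approximation into $h_G$ gives ratio $1+o(1)$ at degree $O(\sqrt{\Delta\ln\Delta})$. Those results give no lower bound for a whole formula, whose summands may see large balls and compensate for one another's errors. Such lower bounds are the main point here.

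Several tools are borrowed. Lemma 4 is a classical computation; for this use of discrete orthogonal polynomials see Krasikov [12], and for related inequalities see [5, 7]. Lemma 5 is a weighted form of a dual polynomial for OR (compare [14]). Computing a fractional solution locally and rounding it at random is a method of distributed computing [13]. Distributions of limited independence on locally tree-like instances are familiar from integrality gaps [3].

## 2. Proofs

**Proof of Theorem 1.** For each vertex $i$ with $d_i=\Delta$ let
$$R_i=\begin{cases}\displaystyle x_i\prod_{j\in N(i)}x_j&\text{if $\Delta$ is even},\\[3mm] \displaystyle\frac{x_i}{\Delta}\sum_{u\in N(i)}(1-x_u)\prod_{j\in N(i)\setminus\{u\}}x_j&\text{if $\Delta$ is odd},\end{cases}$$
and put $F_G=h_G+\sum_{d_i=\Delta}R_i$. The monomial $\prod_{j\in N[i]}x_j$ has coefficient $(-1)^\Delta$ in $R_i$ and $(-1)^{\Delta+1}$ in $\prod_{j\in N[i]}(1-x_j)$. So this formula has radius 1 and degree at most $\Delta$. It satisfies (A) because $R_i\ge0$ on the cube.

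Choose a minimum dominating set $D$ inducing as few edges as possible, and let $i\in D$ with $d_i=\Delta$. If $N(i)\subseteq D$, then $D\setminus\{i\}$ is dominating. If $N(i)\setminus D=\{u\}$, then either $u$ has another neighbour in $D$ and $D\setminus\{i\}$ is dominating, or $(D\setminus\{i\})\cup\{u\}$ is dominating and induces fewer edges. Hence $i$ has at least two neighbours outside $D$. All $R_i$ therefore vanish at $D$, and $F_G(D)=\gamma$.

Now let $F$ be any exact local formula of radius $r$ and degree at most $k$, where $k\ge1$. For $S\subseteq\{1,\dots,\Delta\}$ we build $G_S\in\mathcal G_\Delta$. Take $\Delta$ disjoint cycles $v_{j,0}v_{j,1}\dots v_{j,6r-1}$ and join a new vertex $v$ to every $v_{j,0}$. Attach a leaf to $v_{j,3r}$ if $j\in S$, and to $v_{j,3r+1}$ if $j\notin S$. Let $D_S$ consist of the $v_{j,a}$ with $a\equiv0\pmod 3$ for $j\in S$ and with $a\equiv1\pmod3$ for $j\notin S$.

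A dominating set contains at least $\lceil(6r-1)/3\rceil=2r$ vertices of each component of $G_S-v$. If its size is $2r\Delta$, it avoids $v$ and consists of every third vertex of each cycle, and the leaves force it to be $D_S$. Consequently $D_S$ is the unique minimum dominating set for $S\ne\emptyset$, whereas $\gamma(G_\emptyset)>2r\Delta$.

Let $s\in\{0,1\}^\Delta$ be the characteristic vector of $S$, and let $\Phi(s)=F_{G_S}(D_S)-2r\Delta$. By (A) and (B),
$$\Phi(s)=\Phi(0)\prod_{j=1}^\Delta(1-s_j),\qquad\Phi(0)\ge1 .$$
An $r$-ball containing $v$ contains none of the attached leaves. Its summand is thus a polynomial independent of $S$, evaluated at coordinates of the form $0$, $s_j$ or $1-s_j$. The other summands belonging to the $j$-th component of $G_S-v$ add up to a function of $s_j$ alone. So $\Phi$ has a multilinear representation of degree at most $k$. This representation is unique, whence $k\ge\Delta$. ∎

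**Proof of Theorem 2.** We have $\ln\Lambda=\sum_{j=1}^k\ln\frac{1+u_j}{1-u_j}$ with $u_j=\frac{2j-1}{2\Delta+1}$. Expanding the logarithm, and using $\Lambda\le4^\Delta$ when $k>\Delta/2$, gives
$$\frac{2k^2}{2\Delta+1}\le\ln\Lambda\le\frac{k^2}{\Delta}+O\Big(\frac{k^4}{\Delta^3}\Big)=O(L).\tag{1}$$

**Lemma 4.** *For $0\le l<s$ there is a polynomial $K=K_{s,l}$ of degree at most $l$, with rational coefficients, such that $p(0)=\sum_{a=1}^sK(a)p(a)$ whenever $\deg p\le l$. Moreover,*
$$K(0)=\sum_{a=1}^sK(a)^2=\Lambda_s(l+1)-1.$$

**Proof.** For $0\le j<s$ the discrete Chebyshev polynomial
$$H_j(y)=j!\sum_{i=0}^j(-1)^{j-i}\binom ji\binom{y+i}{j}\binom{y+i-s}{j}$$
has degree $j$. These polynomials are orthogonal for the counting measure on $\{0,\dots,s-1\}$, and $\|H_j\|^2=\frac{(s+j)!}{(2j+1)(s-j-1)!}$ [15, §2.8]. Hence
$$K(a)=\sum_{j=0}^l\frac{H_j(-1)H_j(a-1)}{\|H_j\|^2}$$
has the first property, and taking $p=K$ gives $K(0)=\sum_a K(a)^2$.

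At $y=-1$ only the term $i=0$ survives, so $|H_j(-1)|=(s+j)!/s!$. Therefore
$$\frac{H_j(-1)^2}{\|H_j\|^2}=(2j+1)\frac{(s+j)!\,(s-j-1)!}{s!^2}=\Lambda_s(j+1)-\Lambda_s(j),$$
and the sum for $K(0)$ telescopes. ∎

*The upper bound.* Let $K=K_{\Delta+1,k}$, so that $1+K(0)=\Lambda_{\Delta+1}(k+1)\ge\Lambda$. Put
$$q=\frac{K+\sqrt{K(0)}}{K(0)+\sqrt{K(0)}},\qquad\varepsilon=\frac2{\sqrt\Lambda},\qquad\kappa=\varepsilon(\Delta+1).$$
Then $q(0)=1$. For $a=1,\dots,\Delta+1$ we have $|K(a)|\le\sqrt{K(0)}$, and so $0\le q(a)\le2/(1+\sqrt{K(0)})\le\varepsilon$.

Let $Q_i$ be the multilinear polynomial agreeing with $q(\sum_{j\in N[i]}x_j)$ on $\{0,1\}^n$. Its degree is at most $k$. The inequality $Q_i\ge\prod_{j\in N[i]}(1-x_j)$ holds at the vertices of the cube, hence on the whole cube. For $z\in[0,\infty)^n$ write $z[i]=\sum_{j\in N[i]}z_j$ and define
$$F_G(x)=\sum_{i\in V}\big(x_i+z_i+e^{-z[i]}Q_i(x)\big).$$
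With $x_i'=1-(1-x_i)e^{-z_i}\le x_i+z_i$ we obtain $F_G(x)\ge h_G(x')\ge\gamma$, which is (A). For a minimum dominating set $D$,
$$F_G(D)\le\gamma+\Psi(z),\qquad\text{where }\Psi(z)=\sum_{i\in V}\big(z_i+\varepsilon e^{-z[i]}\big).$$

It remains to choose $z$ locally. Recall that $n\le(\Delta+1)\gamma$. If $\kappa\le1$, then $z=0$ gives radius 1 and ratio $1+\kappa\le1+\ln(1+e\kappa)$.

Let $\kappa>1$. The vector $z^*$ equal to $\ln\kappa$ on $D$ and to 0 elsewhere satisfies $\Psi(z^*)\le(1+\ln\kappa)\gamma$. On $[0,\infty)^n$ the function $\Psi$ is convex, and its Hessian has norm at most $\beta=\varepsilon(\Delta+1)^2$. Put $z^0=0$ and
$$z_i^{l+1}=\max\{0,\ z_i^l-\partial_i\Psi(z^l)/\beta\}.$$

We use the standard analysis of this iteration (see [2]). The point $z^{l+1}$ minimizes $\Psi(z^l)+\langle\nabla\Psi(z^l),z-z^l\rangle+\frac\beta2\|z-z^l\|^2$ over $z\ge0$. This quadratic function lies between $\Psi(z)$ and $\Psi(z)+\frac\beta2\|z-z^l\|^2$. Thus, for all $z\ge0$,
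$$\Psi(z^{l+1})+\tfrac\beta2\|z-z^{l+1}\|^2\le\Psi(z)+\tfrac\beta2\|z-z^l\|^2 .$$
Taking $z=z^l$ shows that $\Psi(z^l)$ does not increase. Taking $z=z^*$ and summing then gives
$$\Psi(z^l)\le\Big(1+\ln\kappa+\frac{\beta\ln^2\kappa}{2l}\Big)\gamma .$$
The number $z^l_i$ depends only on the isomorphism type of the $2l$-ball of $i$, so $z=z^l$ yields a local formula of radius $2l+1$. For $l$ large in terms of $\Delta$ and $k$, it has ratio $1+\ln(1+e\kappa)$. Since $e\kappa\le8\Delta/\sqrt\Lambda$ for $\Delta\ge3$, the upper bound follows.

*The lower bound.* From now on $\Delta$ exceeds a sufficiently large absolute constant. We construct two random graphs, each with a distinguished set $X$. In the first, $X$ is the unique minimum dominating set. In the second, $\gamma$ is larger than $|X|$. Yet a local formula of degree at most $k$ has asymptotically the same expectation at $X$ in both.

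**Lemma 5.** *There are rational numbers $\psi(0)=1,\psi(1),\dots,\psi(\Delta)$ such that $\sum_a\psi(a)p(a)=0$ whenever $\deg p\le k$, and $M=\sum_a a|\psi(a)|=O(L^2\sqrt\Lambda)$.*

**Proof.** Let $T$ be a polynomial with rational coefficients, $T(0)=1$ and $l=k+\deg T<\Delta$. Put $\psi(a)=-K_{\Delta,l}(a)T(a)$ for $a\ge1$. Lemma 4 applied to $pT$ gives the required identity, and the Cauchy–Schwarz inequality gives
$$M^2\le\Lambda_\Delta(l+1)\sum_{a=1}^\Delta a^2T(a)^2 .$$
If $k>\Delta/4$, take $T=1$. Then $\Lambda_\Delta(k+1)\le2\Delta\Lambda$, so $M^2\le2\Delta^4\Lambda$, and $\Delta\le16L$.

If $k\le\Delta/4$, let $u=\lceil\sqrt{\Delta/L}\rceil$ and define $T$ by
$$T(\Delta\sin^2\varphi)=\Big(\frac{\sin u\varphi}{u\sin\varphi}\Big)^4 .$$
This is a polynomial of degree $2u-2$ with rational coefficients and $T(0)=1$. For $1\le a\le\Delta$ it satisfies $0\le T(a)\le L^2/a^2$, so $\sum_a a^2T(a)^2\le2L^4$. Also $k+2u\le\Delta/2$, and $\Lambda_\Delta(j)/\Lambda_\Delta(j-1)\le e^{4j/\Delta}$ for $j\le\Delta/2$. Hence
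$$\Lambda_\Delta(l+1)\le\Lambda e^{8u(k+2u)/\Delta}=O(\Lambda),$$
because $u\le2\sqrt{\Delta/L}$ and $k\le\sqrt{L\Delta}$. ∎

Set
$$b=\Big\lceil\frac{\Delta}{\ln\Delta}\Big\rceil,\qquad m=\Delta+1-b,\qquad\eta=\frac{b-1}{mM},\qquad\omega=\eta\sum_{a\ge1}|\psi(a)|\le\frac{b-1}m\le\frac12 .$$
Let $\nu$ be the probability distribution on $\{0,\dots,\Delta\}$ that puts mass $\eta|\psi(a)|$ on each $a\ge1$, further mass $\omega$ on 2, and further mass $1-2\omega$ on 1. Its mean is $1+\eta M=\Delta/m$. By Lemma 5, $\nu'=\nu+\eta\psi$ is a probability distribution with the same first $k$ moments. We have $\nu(0)=0$ and $\nu'(0)=\eta$.

For $\mu\in\{\nu,\nu'\}$ we define a random graph $G(\mu)$ on disjoint sets $X,Y,W$ with
$$|X|=t,\qquad|Y|=(m-1)t,\qquad|W|=mbt/\Delta .$$
Here $\Delta$ and $k$ are fixed, and $t\to\infty$ through values for which all $\nu(a)|W|$ and $\nu'(a)|W|$ are integers. Give *type* $a$ to exactly $\mu(a)|W|$ vertices of $W$. The pairings below are uniform and independent.

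1. Partition $X\cup Y$ into $t$ stars, each with its centre in $X$ and $m-1$ leaves in $Y$.
2. Give each vertex of $Y$ a set of $m-2$ *inner points*, and pair these points among themselves.
3. Give each vertex of $X\cup Y$ a set of $b$ *outer points*. A vertex of $W$ of type $a$ receives $a$ *$X$-points* and $\Delta-a$ *$Y$-points*. Pair the $X$-points with the outer points of $X$, and the $Y$-points with the outer points of $Y$.

The numbers of points in step 3 agree because $\mu$ has mean $\Delta/m$. Turn pairs into edges, delete loops and merge parallel edges. Together with the stars this gives $G(\mu)\in\mathcal G_\Delta$, of order $n\le2\Delta t$.

**Lemma 6.** *For every local formula $F$ of degree at most $k$, the limit of $E(F_{G(\mu)}(X))/t$ exists and is the same for $\mu=\nu$ and $\mu=\nu'$.*

**Proof.** Let $\pi_\mu$ be the distribution on $\{0,1\}^\Delta$ obtained by drawing $a$ from $\mu$ and then choosing a uniform vector with $a$ ones. Any $j$ given coordinates all equal 1 with probability $\sum_a\mu(a)\binom aj/\binom\Delta j$. So $\pi_\nu$ and $\pi_{\nu'}$ agree on every set of at most $k$ coordinates, and each coordinate has mean $1/m$.

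Let $r$ be the radius of $F$. Explore the graph to depth $r+1$ from a uniformly random root, listing the children of each vertex inside and outside $W$ in uniformly random orders. Only boundedly many pairs are exposed, so with probability $1-o(1)$ no vertex is reached twice. The $r$-ball, with its vertices in $W$ marked, is then a fixed tree $\mathcal T$ depending only on whether the root lies in $W$. The probability of that event does not depend on $\mu$.

Label the vertices of $X$ by 1 and all others by 0. The labelling of $\mathcal T$ converges in distribution to the following one, generated from the root downwards.

(a) Vertices in $W$ have label 0. A root outside $W$ has label 1 with probability $1/m$.

(b) Let $v\notin W$ have depth less than $r$. If $v$ or its parent has label 1, all children of $v$ outside $W$ get label 0. Otherwise exactly one of them, chosen uniformly, gets label 1.

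(c) Let $w\in W$ have depth less than $r$. The labels of its $\Delta$ neighbours are drawn from $\pi_\mu$, conditioned on the label of the parent if there is one.

Rule (b) describes the stars. Rule (c) holds because a vertex of $W$ entered from $X$ has type $a$ with limiting probability proportional to $a\mu(a)$, and one entered from $Y$ with limiting probability proportional to $(\Delta-a)\mu(a)$.

Now allow each $w$ in (c) its own distribution $\pi_w\in\{\pi_\nu,\pi_{\nu'}\}$. By induction on the depth, every vertex outside $W$ has label 1 with probability $1/m$. In (c) this is clear. In (b) the probability for a child is $(1-\frac2m)/(m-2)$ if $v$ has a parent outside $W$, and $(1-\frac1m)/(m-1)$ otherwise.

Fix a vertex $w$ as in (c). It follows that the labels of $N(w)$ have the unconditioned distribution $\pi_w$. Given these labels, the components of $\mathcal T-w$ are labelled independently. The conditional distribution on a component depends only on the label of its own vertex in $N(w)$, and not on $\pi_w$.

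A monomial of degree at most $k$ involves at most $k$ of these components. Its expectation is therefore unchanged when $\pi_w$ is switched from $\pi_\nu$ to $\pi_{\nu'}$. Switching the vertices $w$ one at a time shows that the summand of the root has the same limiting expectation in both graphs.

There are only finitely many types of $r$-balls, so the summands are uniformly bounded and the exceptional event is negligible. Finally, $n/t$ is the same constant in both graphs. ∎

Put $y=\Delta/(L^7\sqrt\Lambda)$ and $\tau=\ln(1+y)$. Note that $\tau\le\ln\Delta$.

**Lemma 7.** *With probability tending to 1 as $t\to\infty$,*

(i) *every dominating set $D$ of $G(\nu)$ or $G(\nu')$ satisfies $|D\setminus X|\ge2|X\setminus D|$, and*

(ii) *every dominating set $D$ of $G(\nu')$ satisfies $|D\setminus X|\ge\tau t$.*

**Proof.** We use the following comparison. Let $U$ be a random subset of a finite set $\Omega$, uniform given its size, with $|U|\le p|\Omega|$. Then an increasing event is at most twice as likely for $U$ as for the subset containing each element independently with probability $p$. Indeed, the latter subset has at least $\lfloor p|\Omega|\rfloor$ elements with probability at least $1/2$ [10].

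(i) Suppose that $D$ violates (i). Put $A=X\setminus D$, $j=|A|\ge1$ and $\alpha=j/t$. Then some $B\subseteq Y\cup W$ with $|B|=2j$ dominates all leaves of the stars centred in $A$. For given $j$, the number of pairs $(A,B)$ is at most
$$\binom tj\binom n{2j}\le(e^3\Delta^2/\alpha^3)^j.$$

Fix $A$ and $B$. Let $U_1$ be the set of inner points of $Y\setminus B$ paired with points of $B$. Let $U_2$ be the set of outer points of $Y$ paired with points of $B$. These sets are independent, and the comparison applies to them with
$$p_1=\frac{2\alpha}{m-3},\qquad p_2=\frac{2\alpha\Delta}{(m-1)b}.$$
For large $\Delta$ we have $(1-p_1)^{m-2}(1-p_2)^b\ge e^{-5\alpha}$ for all $\alpha\in(0,1]$.

At least $(m-3)j$ of the leaves lie outside $B$, and each of them must own a point of $U_1\cup U_2$. This has probability at most $4(1-e^{-5\alpha})^{(m-3)j}$. For large $\Delta$,
$$\frac{e^3\Delta^2}{\alpha^3}(1-e^{-5\alpha})^{m-3}\le\frac{e^3\Delta^2}{\alpha^3}(5\alpha)^4(1-e^{-5})^{m-7}\le\frac\alpha2 .$$
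So in each graph (i) fails with probability at most $4\sum_{j=1}^t(j/2t)^j\le8/t$.

(ii) Let $Z\subseteq W$ be the set of vertices of type 0. They have no neighbours in $X$. By Lemma 5, $|Z|=\zeta t$ with
$$\zeta=\frac{b(b-1)}{\Delta M}\ge c_0\,yL^3$$
for an absolute constant $c_0>0$. If (ii) fails, then $Z$ is dominated by some $B\subseteq Y\cup W$ with $|B|=\lfloor\tau t\rfloor$. There are at most $(2e\Delta/\tau)^{\tau t}$ sets of this size.

Fix $B$ and apply the comparison to the $Y$-points paired with points of $B\cap Y$, with $p=\tau/(m-1)$. Since $\tau\le\ln\Delta$,
$$(1-p)^\Delta\ge\exp\Big(-\frac{\tau\Delta}{\Delta-b-\tau}\Big)\ge e^{-\tau-2}.$$
Hence $B$ dominates $Z\setminus B$ with probability at most $2\exp(-(\zeta-\tau)e^{-\tau-2}t)$. The union bound proves (ii) provided that
$$\zeta>\tau+e^{\tau+2}\,\tau\ln(2e\Delta/\tau).\tag{2}$$
Now $\tau e^\tau=\tau+y\tau\le y(1+\ln\Delta)$. Moreover, $\tau\ge\frac12\min\{y,1\}$ and (1) give $\ln(2e\Delta/\tau)=O(L)$. The right side of (2) is therefore $O(yL^2)$, with an absolute constant. As $L\ge\ln\Delta$, inequality (2) holds for large $\Delta$. ∎

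Let $F$ be a local formula of degree at most $k$ and ratio $\rho$, and suppose that the conclusions of Lemma 7 hold. By (i), every dominating set $D$ of either graph satisfies
$$|D|=t-|X\setminus D|+|D\setminus X|\ge t+\tfrac12|D\setminus X| .$$
In $G(\nu)$ the set $X$ is dominating because $\nu(0)=0$. It is thus the unique minimum dominating set, and (B) gives $F_{G(\nu)}(X)\le\rho t$. In $G(\nu')$, (A) and (ii) give
$$F_{G(\nu')}(X)\ge\gamma(G(\nu'))\ge t\max\{\tau,\ 1+\tau/2\}.$$
Since $F_{G(\mu)}(X)/t$ is bounded, Lemma 6 yields $\rho\ge\max\{\tau,1+\tau/2\}$.

For $y\le48$ we have $\sqrt{1+y}\ge1+y/8$, and for $y\ge48$ we have $1+y\ge e(1+y/8)$. In both cases $\rho\ge1+\ln(1+y/8)$, as required. ∎

**Proof of Corollary 3.** If $k^2=O(\Delta\ln\Delta)$, then $L=O(\ln\Delta)$, and (1) gives $\ln\Lambda=k^2/\Delta+o(1)$. By Theorem 2,
$$\rho(\Delta,k)=1+\ln\Big(1+\exp\Big(\ln\Delta-\frac{k^2}{2\Delta}+O(\ln\ln\Delta)\Big)\Big).$$
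This proves the second assertion, and the first for $k^2\le4\Delta\ln\Delta$. For larger $k$, (1) and the upper bound of Theorem 2 give $\rho(\Delta,k)=1+o(1)$. ∎
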